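\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{\mathbb{P}_{1,n}}
\newcommand{\Pt}{\mathbb{P}_{0,N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vh}{\widehat\vartheta_{\rm DR}}

\begin{document}

\title{A short proof of asymptotic normality for augmented transfer regression with completely missing covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cohort that never measured some covariates can still support a regression on them if a related study did. For this setting, Zhao and Wang proposed a doubly robust estimator and showed that it is $n^{1/2}$-consistent and asymptotically normal. We give a short, self-contained proof of their theorem. The estimator is least squares computed from a single augmented matrix of second moments. One Taylor expansion of this matrix, controlled by one application of H\"older's inequality, gives consistency, the asymptotic expansion and the limiting variance together. The proof uses no uniform law of large numbers, no preliminary consistency argument and no exponential moments, and it dispenses with the compact parameter space and smooth densities assumed in the original statement. The same representation gives a short proof of semiparametric efficiency when both nuisance models are correctly specified.
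\end{abstract}

\section{Introduction}

Biobanks and health surveys are often reused for questions that their designers did not anticipate. A survey may record body mass index and diet, for example, but no genetic information. If a second study records all of these variables, one would like to use it to estimate the regression coefficients of the surveyed population, even though the two populations differ. \citet{zhao2026augmented} formulated this as the problem of completely missing covariates. Their estimator combines a density ratio model with imputation models for two conditional moments. Their main result, Theorem~3 of that paper, gives its asymptotic expansion and normal limit when either nuisance component is correctly specified.

The estimator descends from augmented inverse probability weighting \citep{robins1994estimation}. Efficiency bounds for moment models with an auxiliary sample are due to \citet{chen2008semiparametric}, and doubly robust estimators for such models were studied by \citet{graham2016efficient} and \citet{shu2020improved}. In transfer learning, \citet{liu2023augmented} treated missing outcomes, and \citet{zhao2026doubly} extended the missing-covariate method to generalised linear models.

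The usual analysis of such estimators first proves consistency and then linearises in the regression and nuisance parameters, with derivatives dominated on a fixed neighbourhood \citep[Section~6]{newey1994large}. For the present estimator the first step is unnecessary. The domination is also unavailable, because the weights are exponential while only polynomial moments are assumed.

We give a direct argument instead. Our contributions are as follows.
\begin{enumerate}
\item We write the two coupled estimating equations as the normal equations of one augmented moment matrix. The estimation error then satisfies an exact linear identity, and the score and the information matrix need no separate treatment.
\item We expand that matrix once, in all nuisance parameters together. A single integrable function bounds every derivative that occurs. This proves Theorems~2 and~3 of \citet{zhao2026augmented} in full, under weaker assumptions, using only the law of large numbers and the central limit theorem as limit results.
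\item We recover their efficiency theorem by applying the same linear identity to perturbed populations.
\end{enumerate}

The ingredients are known, and the contribution lies in combining them. Analysing least squares through an exact identity for the Gram matrix is the approach of \citet{kuchibhotla2018model}. Debiased first and second moments of a missing regressor are substituted into the normal equations by \citet{carlson2025unifying}. The product form of the bias is the mixed bias property of \citet{rotnitzky2021characterization}. Bounding the largest observation so that a root-$n$ perturbation is small at every data point is a device from empirical likelihood \citep{owen1990empirical}.

Section~\ref{sec:method} describes the estimator and its matrix form. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in Appendix~A1.

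\section{Methodology}\label{sec:method}

\subsection{Problem statement}

Let $Y$ be an outcome, and let $X\in\mathbb R^p$ and $Z\in\mathbb R^q$ be covariates, with one coordinate of $Z$ equal to $1$. Write
\[
A=(Y,Z^\top)^\top,\qquad D=(X^\top,Z^\top)^\top .
\]
The intercept ensures that the Euclidean norm satisfies $\|A\|\ge1$. We observe $n$ independent copies of $(X,A)$ from a source population $P_1$. Independently, we observe $N$ independent copies of $A$ from a target population $P_0$. The source observations are indexed first. We write $\E_s$ for expectation under $P_s$, and $\Ps$ and $\Pt$ for the two sample averages.

Throughout we impose the \textbf{sub-population shift assumption} of \citet{zhao2026augmented}:
\begin{equation}\label{eq:shift}
p_s(x,a)=p_s(a)\,p(x\mid a),\qquad s=0,1,
\end{equation}
together with overlap, meaning that the density ratio $w=p_0(A)/p_1(A)$ exists and is bounded. Conditional expectations given $A$ therefore need no subscript, and $\E_0f=\E_1(wf)$ for every $P_0$-integrable $f(X,A)$. The parameter $\vartheta_0=(\beta_0^\top,\theta_0^\top)^\top$ solves
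\begin{equation}\label{eq:target}
\E_0\{D(Y-D^\top\vartheta)\}=0 .
\end{equation}
The conditional mean of $Y$ need not be linear.

\subsection{The doubly robust method in matrix form}

Let $\omega(A)$ be a working density ratio. Let $m_1(A)$ and $m_2(A)$ be working versions of $\mu_1=\E(X\mid A)$ and $\mu_2=\E(XX^\top\mid A)$. Define the moment matrix and its imputed version by
\[
G=D\,(Y,D^\top)=\begin{pmatrix}XY&XX^\top&XZ^\top\\ ZY&ZX^\top&ZZ^\top\end{pmatrix},
\qquad
M=\begin{pmatrix}m_1Y&m_2&m_1Z^\top\\ ZY&Zm_1^\top&ZZ^\top\end{pmatrix}.
\]
Put $v(\vartheta)=(1,-\vartheta^\top)^\top$ and $v_0=v(\vartheta_0)$, so that Eq~\eqref{eq:target} reads $(\E_0G)v_0=0$. The augmented moment matrix is
\[
\Gamma(\omega,M)=\E_1\{\omega(G-M)\}+\E_0M .
\]
Multiplying out gives
\begin{equation}\label{eq:blocks}
\begin{aligned}
(G-M)v(\vartheta)&=\begin{pmatrix}(X-m_1)(Y-Z^\top\theta)+(m_2-XX^\top)\beta\\ Z(m_1-X)^\top\beta\end{pmatrix},\\
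Mv(\vartheta)&=\begin{pmatrix}m_1(Y-Z^\top\theta)-m_2\beta\\ Z(Y-m_1^\top\beta-Z^\top\theta)\end{pmatrix}.
\end{aligned}
\end{equation}
Hence the two block rows of $\Gamma(\omega,M)v(\vartheta)=0$ are exactly the augmented estimating equations (6)--(7) of \citet{zhao2026augmented}.

\begin{theorem}[Double robustness]\label{thm:DR}
Suppose that $\omega G$ and $\omega M$ are $P_1$-integrable and that $G$ and $M$ are $P_0$-integrable. With $M^*=\E(G\mid A)$,
\[
\Gamma(\omega,M)-\E_0G=\E_1\{(\omega-w)(M^*-M)\}.
\]
In particular, $\Gamma(\omega,M)=\E_0G$ if $\omega=w$ or if $(m_1,m_2)=(\mu_1,\mu_2)$.
\end{theorem}

\subsection{Estimation of nuisance models}

The working density ratio is $\omega_\eta=\exp(\eta^\top A)$. Its population parameter $\bar\eta$ minimises
\[
Q(\eta)=\E_1\exp(\eta^\top A)-\E_0(\eta^\top A),
\]
and $\widehat\eta$ minimises the sample version. The imputation models $m_\iota(A;\gamma)$, $\iota=1,2$, depend on a finite-dimensional vector $\gamma$ and define a matrix $M_\gamma$. The source sample provides an estimator $\widehat\gamma$ with limit $\bar\gamma$. A bar on $\omega$, $m_\iota$ or $M$ denotes evaluation at the limiting parameters.

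Stack $\alpha=(\eta^\top,\gamma^\top)^\top$, and set
\[
\Gamma_n(\alpha)=\Ps\{\omega_\eta(G-M_\gamma)\}+\Pt M_\gamma,\qquad \widehat\Gamma=\Gamma_n(\widehat\alpha).
\]
The estimator $\vh$ solves $\widehat\Gamma v(\vartheta)=0$. Let $\widehat J$ consist of the last $p+q$ columns of $\widehat\Gamma$. Whenever $\widehat J$ is invertible, the solution exists and is unique. Since $\widehat\Gamma v_0=\widehat\Gamma\{v_0-v(\vh)\}=\widehat J(\vh-\vartheta_0)$, it satisfies
\begin{equation}\label{eq:exact}
\vh-\vartheta_0=\widehat J^{-1}\widehat\Gamma v_0 .
\end{equation}
This identity is exact, so only the matrix $\widehat\Gamma$ has to be approximated.

\subsection{Comparison with existing arguments}

\citet{zhao2026augmented} state consistency and asymptotic normality separately, under conditions drawn from general $M$-estimation theory \citep[Chapter~5]{van1998asymptotic}. Table~\ref{tab:comparison} compares our proof with the general route. We have not had access to their supplementary proofs, so the table is not a line-by-line comparison with those proofs.

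\begin{table}[ht]
\caption{Comparison with the general argument for two-step estimators.}\label{tab:comparison}
\centering\small
\begin{tabular}{>{\raggedright\arraybackslash}p{3.3cm}>{\raggedright\arraybackslash}p{5.5cm}>{\raggedright\arraybackslash}p{5.3cm}}
\toprule
&\textbf{General argument}&\textbf{Present proof}\\
\midrule
Consistency&Proved first, by uniform convergence&Read off from Eq~\eqref{eq:exact}\\[1ex]
Linearisation in $\vartheta$&Mean value theorem&Exact\\[1ex]
Information matrix&Separate convergence argument&Columns of the same matrix $\widehat\Gamma$\\[1ex]
Nuisance derivatives&Dominated on a fixed neighbourhood&Bounded at the observed points\\
\bottomrule
\end{tabular}
\end{table}

The last row matters for proving the theorem at full strength. Take $P_0=P_1$ and $Z=1$. Let $Y$ have a $t$ distribution with $17$ degrees of freedom, let $X\sim N(0,1)$ be independent of $Y$, and use Gaussian linear imputation. Then $\bar\omega=1$ and the regularity conditions of \citet{zhao2026augmented} hold. However, $\E_1\omega_\eta=\infty$ whenever the coefficient of $Y$ in $\eta$ is nonzero. A theorem that requires domination near $\bar\eta$, such as Theorem~6.1 of \citet{newey1994large}, therefore cannot be applied under those conditions alone.

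\section{Theoretical properties}\label{sec:theory}

The dimensions are fixed, and $n,N\to\infty$ with $n/(n+N)\to\rho\in(0,1)$. Write $u^{\otimes2}=uu^\top$. Let $J$ consist of the last $p+q$ columns of $\Gamma(\bar\omega,\bar M)$. This is minus the derivative of the population estimating function in $\vartheta$, that is, the information matrix $J_\vartheta$ of \citet{zhao2026augmented}.

\begin{assumption}[Regularity conditions]\label{as:reg}
\leavevmode
\begin{enumerate}
\item[(a)] $\E_1\bar\omega^4<\infty$, and $\E_s(\|A\|^{16}+\|X\|^4)<\infty$ for $s=0,1$.
\item[(b)] On a ball $\mathcal B$ centred at $\bar\gamma$, the entries of $m_1$ and $m_2$ are twice differentiable in $\gamma$. These entries and their first and second partial derivatives are bounded in absolute value on $\mathcal B$ by some $L=L(A)$ with $\E_sL^2<\infty$ for $s=0,1$.
\item[(c)] $\E_1\|\bar\omega(G-\bar M)v_0\|^2<\infty$ and $\E_0\|\bar Mv_0\|^2<\infty$.
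\item[(d)] $J$ is nonsingular.
\end{enumerate}
\end{assumption}

\begin{assumption}[Specification of the nuisance models]\label{as:spec}
Either (i) $w=\omega_{\eta_0}$ for some $\eta_0$, or (ii) $\bar m_\iota=\mu_\iota$ for $\iota=1,2$, or both.
\end{assumption}

\begin{assumption}[Estimation error of the nuisance models]\label{as:err}
For functions $\psi^1_\eta(A)$, $\psi^0_\eta(A)$ and $\psi_\gamma(X,A)$ that are centred and square-integrable in their respective populations,
\[
\widehat\eta-\bar\eta=\Ps\psi^1_\eta+\Pt\psi^0_\eta+o_p(n^{-1/2}),\qquad
\widehat\gamma-\bar\gamma=\Ps\psi_\gamma+o_p(n^{-1/2}).
\]
\end{assumption}

Assumptions~\ref{as:spec} and~\ref{as:err} are those of \citet{zhao2026augmented}, and Assumption~\ref{as:reg} is implied by their Assumption~1. Parts (a) and (d) follow from their moment and eigenvalue conditions. By Eq~\eqref{eq:blocks}, part (c) follows from their requirement that the products in the estimating functions have second moments. For part (b), take a ball $\mathcal B$ inside their neighbourhood $\mathcal N$ of $\bar\gamma$. By the mean value theorem, $L$ can be a constant multiple of
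\[
\sum_{\iota=1}^2\Big\{\|\bar m_\iota\|+\|\nabla_\gamma m_\iota(A;\bar\gamma)\|+\sup_{\gamma\in\mathcal N}\|\nabla^2_\gamma m_\iota(A;\gamma)\|\Big\},
\]
and they assume at least two moments for each term. We do not use their smooth density for $A$ or their compact parameter space $\Theta$. Restricting the solution to a set $\Theta$ with $\vartheta_0$ in its interior changes nothing, because the next theorem places $\vh$ in $\Theta$ with probability tending to one.

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{as:reg}--\ref{as:err}, $\vh$ exists and is unique with probability tending to one, and $\|\vh-\vartheta_0\|=o_p(1)$.
\end{theorem}

For the main result, fix a unit vector $c\in\mathbb R^{p+q}$ and define
\[
F^1=c^\top J^{-1}\bar\omega(G-\bar M)v_0,\qquad F^0=c^\top J^{-1}\bar Mv_0 .
\]
On writing $J^{-1}=[J_u,J_v]$ and using Eq~\eqref{eq:blocks}, these are the functions $F^1$ and $F^0$ of \citet{zhao2026augmented}. Let $\dot F$ be the gradient of $\gamma\mapsto c^\top J^{-1}M_\gamma v_0$ at $\bar\gamma$, and put
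\begin{equation}\label{eq:xi}
\xi_\eta=\E_1(F^1A),\qquad \xi_\gamma=\E_0\dot F-\E_1(\bar\omega\dot F).
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:reg}--\ref{as:err},
\begin{equation}\label{eq:main}
\begin{aligned}
\sqrt n\,c^\top(\vh-\vartheta_0)
={}&\frac1{\sqrt n}\sum_{i=1}^nF^1_i+\frac{\sqrt n}{N}\sum_{i=n+1}^{n+N}F^0_i\\
&+\sqrt n\,\xi_\eta^\top(\widehat\eta-\bar\eta)+\sqrt n\,\xi_\gamma^\top(\widehat\gamma-\bar\gamma)+o_p(1).
\end{aligned}
\end{equation}
The left-hand side converges in distribution to a centred normal law with variance
\[
\Var_1\big(F^1+\xi_\eta^\top\psi^1_\eta+\xi_\gamma^\top\psi_\gamma\big)
+\frac{\rho}{1-\rho}\Var_0\big(F^0+\xi_\eta^\top\psi^0_\eta\big).
\]
Moreover, $\xi_\gamma=0$ under Assumption~\ref{as:spec}(i), and $\xi_\eta=0$ under Assumption~\ref{as:spec}(ii).
\end{theorem}

Theorem~\ref{thm:main} is Theorem~3 of \citet{zhao2026augmented}, with the coefficients that they defer to their supplement given explicitly in Eq~\eqref{eq:xi}. When the imputation models are misspecified, $F^1$ and $F^0$ need not be centred separately, but their means cancel.

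For the efficiency result, let $\phi=D(Y-D^\top\vartheta_0)$, $\psi=\E(\phi\mid A)$ and $J_0=(\E_0DD^\top)^{-1}$.

\begin{theorem}\label{thm:eff}
Suppose that Assumptions~\ref{as:reg}--\ref{as:err} hold, with both (i) and (ii) in Assumption~\ref{as:spec}. Then $\vh$ is semiparametrically efficient in the model defined by Eq~\eqref{eq:shift} and overlap. The efficiency bound at the scale $\sqrt{n+N}$ is
\[
\Sigma=J_0\Big[\frac1{1-\rho}\E_0(\psi^{\otimes2})+\frac1\rho\E_1\{w^2(\phi-\psi)^{\otimes2}\}\Big]J_0^\top .
\]
\end{theorem}

Efficiency has its usual meaning here: $\vh$ is regular with limit law $N(0,\Sigma)$, and the limit law of any regular estimator is a convolution of $N(0,\Sigma)$ with another distribution. The matrix $\Sigma$ is the limit of $J_0V_0J_0^\top$ in Theorem~4 of \citet{zhao2026augmented}, where $\rho$ appears as $n/(n+N)$.

\section{Conclusion and discussion}\label{sec:discussion}

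The asymptotic theory of augmented transfer regression rests on two facts. The estimating equation is affine in $\vartheta$, so the estimator is an explicit function of one matrix. In addition, a root-$n$ change in $\eta$ alters all the observed weights by at most a common constant factor, so moments at $\bar\eta$ alone suffice to expand that matrix.

The expansion~\eqref{eq:main} uses only the rate $\widehat\alpha-\bar\alpha=O_p(n^{-1/2})$. Asymptotic linearity of the nuisance estimators enters when the central limit theorem is applied. The argument has two limits. With a nonlinear link, as in \citet{zhao2026doubly}, the exact identity~\eqref{eq:exact} is lost. Nuisance estimators that converge more slowly than $n^{-1/2}$, such as general machine learning fits, also require a different treatment.

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:DR}}

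Conditioning on $A$ gives $\E_1\{\omega(G-M)\}=\E_1\{\omega(M^*-M)\}$ and $\E_0M-\E_0G=-\E_1\{w(M^*-M)\}$. Add the two identities. If $(m_1,m_2)=(\mu_1,\mu_2)$, then $M=M^*$. \qed

\subsection{Expansion of the moment matrix}

Write $\delta=\widehat\alpha-\bar\alpha$ and $\partial_j=\partial/\partial\alpha_j$. Let $\dot\Gamma_j=\E\{\partial_j\Gamma_n(\bar\alpha)\}$, which does not depend on the sample sizes.

\begin{lemma}\label{lem:exp}
Under Assumption~\ref{as:reg}(a)--(b), the matrices $\Gamma_n(\bar\alpha)$ and $\partial_j\Gamma_n(\bar\alpha)$ have integrable summands. If also $\delta=O_p(n^{-1/2})$, then
\[
\widehat\Gamma=\Gamma_n(\bar\alpha)+\sum_j\delta_j\dot\Gamma_j+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Suppose that
\begin{equation}\label{eq:good}
\gamma\in\mathcal B\qquad\text{and}\qquad|(\eta-\bar\eta)^\top A|\le1,
\end{equation}
so that $\omega_\eta\le e\bar\omega$. Because $\|A\|\ge1$, the entries of $G-M_\gamma$ and their $\gamma$-derivatives up to order two are bounded by $\|A\|^2(1+\|X\|^2+L)$. Each $\eta$-derivative of $\omega_\eta$ multiplies it by a coordinate of $A$. Hence the entries of $\omega_\eta(G-M_\gamma)$ and of $M_\gamma$, together with their $\alpha$-derivatives up to order two, are bounded respectively by
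\[
K_1=e\,\bar\omega\,\|A\|^4\,(1+\|X\|^2+L)\qquad\text{and}\qquad K_0=\|A\|^2(1+L).
\]
The bound $K_0$ requires only $\gamma\in\mathcal B$. H\"older's inequality with exponents $(4,4,2)$ gives $\E_1K_1<\infty$, and the Cauchy--Schwarz inequality gives $\E_0K_0<\infty$. Taking $\alpha=\bar\alpha$ proves the first claim.

Next,
\[
\max_{i\le n}|(\widehat\eta-\bar\eta)^\top A_i|^4\le\|\delta\|^4\sum_{i=1}^n\|A_i\|^4=O_p(n^{-1}).
\]
With probability tending to one, Eq~\eqref{eq:good} therefore holds at every source observation and at every point of the segment from $\bar\alpha$ to $\widehat\alpha$. On that event, Taylor's theorem gives, entry by entry,
\[
\Big|\widehat\Gamma-\Gamma_n(\bar\alpha)-\sum_j\delta_j\,\partial_j\Gamma_n(\bar\alpha)\Big|
\le\frac12\Big(\sum_j|\delta_j|\Big)^2(\Ps K_1+\Pt K_0)=O_p(n^{-1}).
\]
Finally, $\partial_j\Gamma_n(\bar\alpha)=\dot\Gamma_j+o_p(1)$ by the law of large numbers.
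\end{proof}

\subsection{Proofs of Theorems~\ref{thm:cons} and~\ref{thm:main}}

\emph{Centring.} Assumption~\ref{as:spec}(i) forces $\bar\omega=w$. Indeed, with $u=(\bar\eta-\eta_0)^\top A$,
\[
0\ge Q(\bar\eta)-Q(\eta_0)=\E_1\{w(e^u-1-u)\},
\]
and the integrand is strictly positive unless $u=0$. In either case of Assumption~\ref{as:spec}, Theorem~\ref{thm:DR} now gives $\E\Gamma_n(\bar\alpha)=\E_0G$. Thus $J=\E_0DD^\top$, and $\Gamma_n(\bar\alpha)v_0$ has mean zero. By Assumption~\ref{as:reg}(c) and Chebyshev's inequality, $\Gamma_n(\bar\alpha)v_0=O_p(n^{-1/2})$.

\emph{Expansion.} Assumption~\ref{as:err} gives $\delta=O_p(n^{-1/2})$. By Lemma~\ref{lem:exp} and the law of large numbers, $\widehat J=J+o_p(1)$ and $\widehat\Gamma v_0=O_p(n^{-1/2})$. So $\widehat J$ is invertible with probability tending to one, and Eq~\eqref{eq:exact} yields
\[
\vh-\vartheta_0=J^{-1}\Gamma_n(\bar\alpha)v_0+\sum_j\delta_jJ^{-1}\dot\Gamma_jv_0+o_p(n^{-1/2}).
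\]
This proves Theorem~\ref{thm:cons}. Now multiply by $\sqrt n\,c^\top$. By definition, $c^\top J^{-1}\Gamma_n(\bar\alpha)v_0=\Ps F^1+\Pt F^0$. Since $\nabla_\eta\omega_\eta=\omega_\eta A$, the numbers $c^\top J^{-1}\dot\Gamma_jv_0$ are the coordinates of $\xi_\eta$ and $\xi_\gamma$ in Eq~\eqref{eq:xi}. This proves Eq~\eqref{eq:main}.

\emph{Limit law.} Put $H^1=F^1+\xi_\eta^\top\psi_\eta^1+\xi_\gamma^\top\psi_\gamma$ and $H^0=F^0+\xi_\eta^\top\psi^0_\eta$. Both are square-integrable, and $\E_1H^1+\E_0H^0=0$ by the centring step. By Assumption~\ref{as:err}, the right-hand side of Eq~\eqref{eq:main} equals
\[
\sqrt n\,(\Ps-\E_1)H^1+\sqrt{n/N}\,\sqrt N\,(\Pt-\E_0)H^0+o_p(1).
\]
The samples are independent and $n/N\to\rho/(1-\rho)$, so the central limit theorem gives the stated limit. Under Assumption~\ref{as:spec}(i), $\bar\omega=w$ and hence $\xi_\gamma=0$. Under Assumption~\ref{as:spec}(ii), $\E(F^1\mid A)=0$ and hence $\xi_\eta=0$. \qed

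\subsection{Proof of Theorem~\ref{thm:eff}}

We use two standard results, which are not needed above. For convolution theorems with non-identically distributed data, see also \citet{mcneney2000application}.

\emph{Convolution theorem} \citep[Theorem~3.11.2]{van1996weak}. Let $\mathcal H$ be a linear subspace of a Hilbert space. Suppose that laws $P_{k,h}$, $h\in\mathcal H$, satisfy
\[
\log(dP_{k,h}/dP_{k,0})=\Delta_{k,h}-\tfrac12\|h\|^2+o_p(1)
\]
under $P_{k,0}$, where the $\Delta_{k,h}$ are jointly asymptotically centred normal with covariances $\langle h,h'\rangle$. Suppose that $\sqrt k\{\vartheta_k(h)-\vartheta_k(0)\}\to(\langle g_j,h\rangle)_j$ for some $g_j$ in the closure of $\mathcal H$. Call $T_k$ regular if $\sqrt k\{T_k-\vartheta_k(h)\}$ has a limit law under $P_{k,h}$ that does not depend on $h$. Then every such limit law is a convolution of $N\{0,(\langle g_j,g_l\rangle)_{j,l}\}$ with another distribution.

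\emph{Le Cam's third lemma} \citep[Example~6.7]{van1998asymptotic}. In the same setting, suppose that $(U_k,\Delta_{k,h})$ is asymptotically centred normal under $P_{k,0}$, with limiting covariance $\Sigma$ for $U_k$ and cross-covariance $\tau$. Then $U_k$ converges in law to $N(\tau,\Sigma)$ under $P_{k,h}$.

\medskip
\emph{Influence functions.} Let $k=n+N$, $\ell_1=J_0w(\phi-\psi)$ and $\ell_0=J_0\psi$. Here $\bar\omega=w$, $Gv_0=\phi$, $\bar Mv_0=\psi$ and $\xi_\eta$, $\xi_\gamma$ both vanish. Applying Theorem~\ref{thm:main} to each coordinate gives
\begin{equation}\label{eq:lin}
\vh-\vartheta_0=\Ps\ell_1+\Pt\ell_0+o_p(k^{-1/2}),\qquad \E_1\ell_1=\E_0\ell_0=0 .
\end{equation}
Thus $\sqrt k(\vh-\vartheta_0)$ converges in law to $N(0,\Sigma)$.

\emph{Submodels.} Let $\mathcal H$ consist of pairs $h=(h_1,h_0)$ of bounded functions $h_1(X,A)$ and $h_0(A)$ with $\E_sh_s=0$. Give it the inner product $\langle h,h'\rangle=\rho\,\E_1(h_1h_1')+(1-\rho)\E_0(h_0h_0')$. Its closure contains all centred square-integrable pairs, so it is the largest possible tangent space for the observed data. With $\bar h=\E(h_1\mid A)$ and small $t$, define
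\[
dP_1^t=(1+th_1)\,dP_1,\qquad dP_0^t=(1+th_0)\,\frac{1+th_1}{1+t\bar h}\,dP_0 .
\]
In both populations the conditional density of $X$ is multiplied by $(1+th_1)/(1+t\bar h)$. The new density ratio is $w(1+th_0)/(1+t\bar h)$, which is bounded. The path therefore stays in the model.

Let $P_{k,h}$ be the law of the observed data at $t=k^{-1/2}$. Its likelihood ratio is $\prod_{i\le n}(1+th_{1,i})\prod_{i>n}(1+th_{0,i})$. Expanding the logarithm gives the form required by the convolution theorem, with
\[
\Delta_{k,h}=k^{-1/2}\Big(\sum_{i\le n}h_{1,i}+\sum_{i>n}h_{0,i}\Big).
\]

\emph{Derivative of the parameter.} We have $dP_0^t/dP_0=1+t(h_0+h_1-\bar h)+O(t^2)$ uniformly. Let $\vartheta^t$ solve Eq~\eqref{eq:target} under $P_0^t$. The algebra of Eq~\eqref{eq:exact}, applied to $\E_0^tG$, gives
\[
\vartheta^t-\vartheta_0=(\E_0^tDD^\top)^{-1}\E_0^t\phi=tJ_0\,\E_0\{\phi(h_0+h_1-\bar h)\}+O(t^2).
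\]
Conditioning on $A$ shows that $\E_0(\phi h_0)=\E_0(\psi h_0)$ and $\E_0\{\phi(h_1-\bar h)\}=\E_1\{w(\phi-\psi)h_1\}$. The derivative at $t=0$ is therefore
\[
\tau(h)=\E_1(\ell_1h_1)+\E_0(\ell_0h_0)=(\langle g_j,h\rangle)_j,\qquad g_j=\Big(\frac{\ell_{1j}}{\rho},\frac{\ell_{0j}}{1-\rho}\Big).
\]
Each $g_j$ lies in the closure of $\mathcal H$, and $(\langle g_j,g_l\rangle)_{j,l}=\Sigma$. The convolution theorem gives the lower bound.

\emph{Regularity.} By Eq~\eqref{eq:lin} and the central limit theorem, $\sqrt k(\vh-\vartheta_0)$ and $\Delta_{k,h}$ are jointly asymptotically centred normal with cross-covariance $\tau(h)$. By Le Cam's third lemma, $\sqrt k(\vh-\vartheta_0)$ converges in law to $N\{\tau(h),\Sigma\}$ under $P_{k,h}$. Since $\sqrt k(\vartheta^t-\vartheta_0)\to\tau(h)$ at $t=k^{-1/2}$, the estimator is regular and attains the bound. \qed

\end{document}
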